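# Stability Thresholds for LQR with Unknown Packet Loss Rate: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the certainty-equivalence (CE) linear quadratic regulator over a Bernoulli channel, with positive definite weights and with true and estimated loss rates below the critical rate. The main theorem of Zhang, Xu, Mo and Wang asserts that the CE controller passes a Lyapunov test, and is therefore stabilizing, if the loss rate is underestimated by less than an explicit number $\delta_0$. We show that both assertions are false in general, so the theorem has no proof at full strength. We then derive two corrected thresholds from one completion of squares. The first guarantees the same Lyapunov test and recovers the authors' scalar and invertible-input bounds in full. The second guarantees mean-square stability, is at least $\delta_0/4$ for open-loop unstable plants, and cannot be enlarged by a constant factor over the class of all plants. A sample complexity bound follows.

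**Index Terms:** LQR, Bernoulli packet loss, certainty equivalence, stability threshold, counterexample.

## I. Introduction

Estimation and control over channels with independent packet losses are governed by modified Riccati equations [2]–[4]. Their solutions depend on the loss rate $q$, which often has to be estimated. The work [5] uses finitely many channel samples to test the stability of a given loop. The works [6]–[8] analyze controllers designed from estimated parameters by Riccati perturbation theory, for linear, multiplicative-noise and Markov jump systems respectively.

The closest work is [1], which asks how far an estimate $\hat q$ may fall below $q$ before the CE controller ceases to stabilize. Its main result [1, Theorem 3] is an explicit threshold $\delta_0$. The proof first uses value iteration and results of [2] to order the two Riccati solutions, $\hat P\le P$. It then passes to $A^\top\hat P^2A\le A^\top P^2A$. This step is invalid, because squaring does not preserve the order of symmetric matrices. We know of no other proof and of no earlier correction.

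Can a different argument give the same theorem? It cannot, and what we prove are corrected statements. For positive definite weights and rates below the critical rate, the contributions are as follows.

1. An explicit three-state example refutes [1, Theorem 3]. A second construction shows that the closed loop can be unstable when $q-\hat q<\delta_0$. This also refutes [1, Corollary 1 and Theorem 6].
2. The theorem becomes true when $P^2$ is replaced by $\lambda_{\max}(P)P$. We prove a stronger bound in a few lines. The same bound contains [1, Theorems 4 and 5], so one argument replaces three.
3. If $P^2$ is kept, stability holds for errors below $(\delta_0^{-1/2}+(1-q)^{-1/2})^{-2}$. The proof uses a Lyapunov matrix of the form $\hat P-\theta P$.

The threshold proofs need neither value iteration nor perturbation estimates, and use no result of [1]. Their main tool is the classical comparison of Riccati solutions through a Lyapunov equation, as in [9].

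Section II states the problem and the first counterexample. Section III proves the thresholds. Sections IV and V treat sample complexity and performance, Section VI constructs unstable loops, and Section VII concludes.

*Notation:* Symmetric matrices are ordered by definiteness. We write $\rho$ for the spectral radius, $\|\cdot\|$ for the Euclidean or spectral norm, $v^*$ for the conjugate transpose and $e_i$ for the coordinate vectors. We set $1/0=\infty$ and $1/\infty=0$.

## II. Preliminaries

### A. Problem Formulation

The system and cost are
$$x_{t+1}=Ax_t+\lambda_tBu_t,\qquad J=\mathbb E\sum_{t\ge0}\big(x_t^\top Qx_t+\lambda_tu_t^\top Ru_t\big),\tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $Q,R>0$. The variables $\lambda_t\in\{0,1\}$ are independent, and each vanishes with probability $q$. A gain $L$ is *stabilizing* if $u_t=Lx_t$ gives $\mathbb E\|x_t\|^2\to0$ for every $x_0$.

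For a rate $s$, the modified Riccati equation is
$$P_s=Q+A^\top P_sA-(1-s)M_s,\tag{2}$$
where
$$S_s=R+B^\top P_sB,\qquad K_s=-S_s^{-1}B^\top P_sA,\qquad M_s=K_s^\top S_sK_s.$$
If $(A,B)$ is stabilizable, (2) has a unique positive definite solution for every $s\ge0$ below a critical rate $q_c\le1$ [4]. If $\rho(A)<1$, then $q_c=1$. If $A$ has a single eigenvalue of modulus at least one, counted with multiplicity, then $q_c=\rho(A)^{-2}$. We make the same standing assumption as [1].

**Assumption 1.** $(A,B)$ is stabilizable and $q,\hat q\in[0,q_c)$.

Write $P,S,K,M$ for the matrices at $s=q$, and $\hat P,\hat S,\hat K,\hat M$ for those at $s=\hat q$. Thus $K$ is the optimal gain and $\hat K$ is the CE gain. Put $\varepsilon=q-\hat q$. The Lyapunov test of [1] is
$$\mathcal C(q,\hat q):=Q+(1-q)\hat K^\top R\hat K-\varepsilon\hat M>0.\tag{3}$$
For fixed $q$, the *stability threshold* $\bar\delta(q)$ is the supremum of those $\delta$ such that (3) holds for all $\hat q\in[0,q_c)$ with $q-\hat q<\delta$.

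For $X\ge0$, define
$$\sigma(X)=\sup\{t:\ tX\le Q\}=1/\lambda_{\max}(Q^{-1}X).$$
Then [1, Theorem 3] claims that
$$\bar\delta(q)\ge\delta_0:=\sigma(c_1A^\top P^2A),\qquad c_1=\frac{\lambda_{\max}(BB^\top)}{\lambda_{\min}(S_0)}.\tag{4}$$
For invertible $A$, this $\delta_0$ equals the expression $\lambda_{\min}\{Q^{1/2}(A^\top P^2A)^{-1}Q^{1/2}\}/c_1$ printed there.

### B. Motivating Example

**Example 1.** Take $B=e_1$, $R=1$, $q=17/108$, $\hat q=0$ and
$$A=\begin{bmatrix}1.5&0&3\\0&0&-3600\\0&0&0\end{bmatrix},\qquad Q=\begin{bmatrix}6&0.01&0\\0.01&0.0004&0\\0&0&1\end{bmatrix}.$$
Here $q<q_c=4/9$. The matrix $P=Q+\operatorname{diag}(6,0,5076)$ solves (2), since
$$PA=\begin{bmatrix}18&0&0\\0.015&0&-1.41\\0&0&0\end{bmatrix},\qquad
\begin{aligned}A^\top PA&=\operatorname{diag}(27,0,5076),\\(1-q)M&=\operatorname{diag}(21,0,0).\end{aligned}$$

Now take $s=0$. Since $Ae_2=0$, we have $(P_0)_{12}=0.01$. The entry $y=(P_0)_{11}>0$ solves $y=6+\frac94\,y/(1+y)$, so $y=8$. Hence $S_0=9$, $c_1=1/9$ and $K_0e_3=-(24-36)/9=4/3$.

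For every $x\in\mathbb R^3$,
$$\begin{aligned}
x^\top Qx&=5.75x_1^2+(0.5x_1+0.02x_2)^2+x_3^2,\\
c_1\|PAx\|^2&=36x_1^2+(0.005x_1-0.47x_3)^2\le36.1x_1^2+x_3^2.
\end{aligned}$$
Therefore $\delta_0\ge5.75/36.1>0.159>q$. However,
$$e_3^\top\mathcal C(q,0)e_3=1+\Big(\frac{91}{108}-9\cdot\frac{17}{108}\Big)\frac{16}{9}=-\frac5{243}<0.$$
Thus $\bar\delta(q)\le q<\delta_0$, and (4) is false. The singularity of $A$ is inessential (Remark 1).

## III. Stability Analysis

We first prove two general thresholds and then recover the special cases treated in [1].

### A. General Results

For a rate $r$ and a gain $L$, the expected one-step decrease of a quadratic form $X$ is
$$\mathcal D_{r,L}(X)=X-rA^\top XA-(1-r)(A+BL)^\top X(A+BL).$$

**Lemma 1.** Let $r,s\in[0,q_c)$, and let $X$ be symmetric. For every gain $L$,
$$\mathcal D_{r,L}(P_s)=Q+(1-r)L^\top RL-(r-s)M_s-(1-r)(L-K_s)^\top S_s(L-K_s).\tag{5}$$
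Moreover:

(a) If $X\ge0$ and $\mathcal D_{r,L}(X)>0$, then $L$ is stabilizing at rate $r$.

(b) If $\mathcal D_{r,K_r}(X)\ge0$, then $X\ge0$. In particular, $P_s\le P_r$ for $s\le r$.

*Proof.* Identity (5) follows from (2) and the completed square
$$(A+BL)^\top P_s(A+BL)+L^\top RL=A^\top P_sA-M_s+(L-K_s)^\top S_s(L-K_s).$$
The map $\mathcal T=\mathrm{id}-\mathcal D_{r,L}$ preserves order, and $x_0^\top\mathcal T^t(X)x_0=\mathbb E\,x_t^\top Xx_t$ along the closed loop at rate $r$.

In (a), $X\ge\mathcal D_{r,L}(X)>0$ and $\mathcal T(X)\le\nu X$ for some $\nu\in(0,1)$, which gives stability. By (5) and (a), $K_r$ is stabilizing at rate $r$. Hence, in (b), $X\ge\mathcal T^t(X)\to0$. Finally, (5) gives $\mathcal D_{r,K_r}(P_r-P_s)\ge0$ for $s\le r$. ∎

By (5), $\mathcal C(q,\hat q)=\mathcal D_{q,\hat K}(\hat P)$. So (3) implies stability, and (3) plainly holds when $\varepsilon\le0$. This recovers [1, Theorem 2], and we may assume $\varepsilon>0$ in the next two proofs.

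**Theorem 1.** Under Assumption 1, let $\gamma=\lambda_{\min}(S^{-1}R)\in(0,1]$. Then
$$\bar\delta(q)\ \ge\ \delta_1:=(1-q)\gamma+\sigma\big((1-\gamma)A^\top PA\big).\tag{6}$$
In particular, (4) holds with $P^2$ replaced by $\lambda_{\max}(P)P$.

*Proof.* Since $\hat P\le P$, we have $R\ge\gamma S\ge\gamma\hat S$. Hence $B^\top\hat PB\le(1-\gamma)\hat S$, that is, $\|\hat P^{1/2}B\hat S^{-1/2}\|^2\le1-\gamma$. Consequently,
$$\hat K^\top R\hat K\ge\gamma\hat M,\qquad \hat M\le(1-\gamma)A^\top\hat PA\le(1-\gamma)A^\top PA.$$
For $\varepsilon<\delta_1$ these give $\mathcal C(q,\hat q)\ge Q-(\varepsilon-(1-q)\gamma)\hat M>0$.

The last claim follows from $S\ge S_0$, which gives $1-\gamma=\lambda_{\max}(S^{-1}B^\top PB)\le c_1\lambda_{\max}(P)$. ∎

The ratio $\gamma$ is familiar from the gain margins of the loss-free regulator [10]. To obtain a threshold in terms of $\delta_0$ itself, we change the Lyapunov matrix.

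**Theorem 2.** Under Assumption 1, let $\kappa=\sigma(M)$. Then $\hat K$ is stabilizing whenever
$$q-\hat q<\delta_2:=\big(\kappa^{-1/2}+(1-q)^{-1/2}\big)^{-2}.\tag{7}$$
Moreover, $\kappa\ge\delta_0$. If $\rho(A)\ge1$, then $\delta_2\ge\kappa/4\ge\delta_0/4$.

*Proof.* Put $\theta=\sqrt{\varepsilon/(1-q)}$, $V=\hat P-\theta P$ and $\Delta=\hat K-K$. Condition (7) says that
$$\theta<1\qquad\text{and}\qquad\varepsilon M<(1-\theta)^2Q.$$
At rate $\hat q$, identity (5) gives
$$\mathcal D_{\hat q,\hat K}(V)\ge(1-\theta)Q-\theta\varepsilon M\ge0,$$
so $V\ge0$ by Lemma 1(b). Next, $\hat S\le S$ and convexity give
$$\hat M\le(K+\Delta)^\top S(K+\Delta)\le\frac{M}{1-\theta}+\frac{\Delta^\top S\Delta}{\theta}.$$
Since $\varepsilon/\theta=\theta(1-q)$, identity (5) at rate $q$ yields
$$\mathcal D_{q,\hat K}(V)\ge(1-\theta)Q-\varepsilon\hat M+\theta(1-q)\Delta^\top S\Delta\ge(1-\theta)Q-\frac{\varepsilon M}{1-\theta}>0.$$
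Lemma 1(a) proves stability.

The inequality $\kappa\ge\delta_0$ follows from $M=A^\top PBS^{-1}B^\top PA\le c_1A^\top P^2A$. If $v$ is an eigenvector of $A$ whose eigenvalue has modulus at least one, then (2) gives $v^*Qv\le(1-q)v^*Mv$. Hence $\kappa\le1-q$, and so $\delta_2\ge\kappa/4$. ∎

**Remark 1.** The linearization of (2) at $P_s$ is $\mathcal D_{s,K_s}$, which is invertible because $K_s$ is stabilizing at rate $s$. By the implicit function theorem, $P_s$ depends continuously on $s$ and on the system data. Our counterexamples rest on strict inequalities, so they persist when $A$ is replaced by the invertible matrix $A+tI$ with $t>0$ small.

### B. Tailored Results for Specific Classes of Systems

Parts (a) and (b) below are [1, Theorems 4 and 5] with unchanged constants. Part (c) gives a class of problems for which the original threshold does ensure stability.

**Corollary 1.** Let Assumption 1 hold.

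(a) If $n=m=1$, then
$$\bar\delta(q)\ge\frac{Q(R+B^2P)}{A^2B^2P^2}+\frac{(1-q)R}{R+B^2P}.$$

(b) If $B$ is invertible and $c_2=\lambda_{\min}(R)\lambda_{\min}(BB^\top)/\lambda_{\max}(S)^2$, then
$$\bar\delta(q)\ge\sup\{t:\ tA^\top PA\le Q+(1-q)c_2A^\top P_0^2A\}.$$

(c) If $\sqrt{\lambda_{\min}(S_0)/\lambda_{\min}(S)}+\sqrt{\delta_0/(1-q)}\le1$, then $\hat K$ is stabilizing whenever $q-\hat q<\delta_0$.

*Proof.* Part (a) is (6) with $\gamma=R/(R+B^2P)$.

For (b), the inequality $\lambda_{\min}(BB^\top)\lambda_{\max}(P)\le\lambda_{\max}(S)$ gives
$$c_2P_0^2\le c_2\lambda_{\max}(P_0)P_0\le c_2\lambda_{\max}(P)P\le\frac{\lambda_{\min}(R)}{\lambda_{\max}(S)}P\le\gamma P.$$
Every $t$ in the supremum therefore satisfies $(t-(1-q)\gamma)A^\top PA\le Q$, so $t\le\delta_1$.

For (c), bounding $S^{-1}$ by $I/\lambda_{\min}(S)$ in $M$ gives $\kappa\ge\delta_0\lambda_{\min}(S)/\lambda_{\min}(S_0)$. The hypothesis then implies $\delta_2\ge\delta_0$. ∎

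## IV. Sample Complexity Analysis

Let $\hat q$ be the fraction of losses among $N\ge1$ independent channel samples. As in [1], a threshold converts directly into a sample size.

**Theorem 3.** Let $(A,B)$ be stabilizable, $q<q_c$, $\beta\in(0,1)$ and $\delta=\max\{\delta_1,\delta_2\}$. If
$$N\ge\frac{\log(1/\beta)}{2\delta^2},$$
then the probability that $\hat q<q_c$ and $\hat K$ is not stabilizing is at most $\beta$.

*Proof.* By Theorems 1 and 2, this event forces $q-\hat q\ge\delta$. Hoeffding's inequality [11] bounds the probability of the latter by $e^{-2N\delta^2}$. ∎

## V. Performance Analysis

Identity (5) also recovers the optimality gap of [1, Theorem 8].

**Theorem 4.** Under Assumption 1, suppose that $\hat K$ is stabilizing. Let $x_0$ be independent of the channel, with finite $X_0=\mathbb E\,x_0x_0^\top$, and put $\Sigma=\sum_t\mathbb E\,x_tx_t^\top$ along the CE loop. Then
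$$J(\hat K)-J(K)=\operatorname{tr}\big\{\varepsilon\hat M\Sigma+(\hat P-P)X_0\big\},$$
and this gap tends to zero as $\hat q\to q$.

*Proof.* Telescoping gives $\operatorname{tr}\{\mathcal D_{q,\hat K}(X)\Sigma\}=\operatorname{tr}\{XX_0\}$ for every symmetric $X$. For $X=\hat P$, identity (5) turns this into
$$J(\hat K)-\varepsilon\operatorname{tr}\{\hat M\Sigma\}=\operatorname{tr}\{\hat PX_0\}.$$
Subtracting the case $\hat q=q$ proves the formula. As $\hat q\to q$, Remark 1 gives $\hat P\to P$ and $\mathcal D_{q,\hat K}^{-1}\to\mathcal D_{q,K}^{-1}$. Hence $\Sigma$ stays bounded and the gap vanishes. ∎

## VI. Examples of Instability

Example 1 shows only that the test (3) can fail below $\delta_0$. We now show that stability can fail too. This section is not needed for the proofs above.

**Theorem 5.**

(a) For every $\Lambda>0$ there is a single-input problem with $\rho(A)<1$, $q<1/2$ and $\delta_0>\Lambda$, for which the CE gain $K_0$ is not stabilizing at rate $q$.

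(b) There is a two-input problem with $\rho(A)>1$ and $q<\min\{q_c,\delta_0\}$, for which $K_0$ is not stabilizing at rate $q$.

The construction exploits a known phenomenon: a nearly constant spectral density of high degree can have a spectral factor that is far from constant (see [12]). We use two classical theorems.

- *Fejér–Riesz:* a nonnegative cosine polynomial of degree $d$ equals $|g|^2$ on the unit circle for some real polynomial $g$ of degree at most $d$.
- *Hurwitz:* if holomorphic functions converge locally uniformly in the open unit disk to a nonconstant function with a zero, then all but finitely many of them have a zero there.

*Proof.* **Step 1: two polynomials.** Fix $\eta\in(0,1/16)$ so small that
$$1-\tfrac12|1-w|^2-(\tfrac12+2\Lambda)|w|^2>0\qquad\text{for all } w\in\mathbb C\text{ with }|w|^2\le16\eta.\tag{8}$$
The function $\arctan$ maps the unit disk onto the strip $|\operatorname{Re}w|<\pi/4$. So $F(z)=\exp(\eta\arctan z)$ maps the disk onto the annulus $e^{-\eta\pi/4}<|w|<e^{\eta\pi/4}$. Choose $q\in(1/4,1/2)$ with $-q/(1-q)$ in this annulus.

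Take $r<1$ close to one, and let $f$ be a Taylor polynomial of $F(rz)$ of high degree. Then $f$ is real, $f(0)=1$, and $e^{-\eta}<|f|<e^{\eta}$ on the closed disk. By Hurwitz's theorem, $q+(1-q)f$ has a zero in the open disk.

By Fejér–Riesz, there is a real polynomial $h$ with
$$q|h|^2=1-e^{-2\eta}|f|^2\qquad(|z|=1).\tag{9}$$
Thus $|h|^2\le16\eta$ on the circle, and hence on the disk. Replace $h$ by $z^kh$ with $k$ large. This preserves (9) and gives $h(0)=0$. By Hurwitz's theorem again,
$$q(1-h)+(1-q)f\quad\text{has a zero in }|z|<1.\tag{10}$$

**Step 2: the plant.** Let $n>\max\{\deg f,\deg h\}$ and $v=(z,\dots,z^n)^\top$, and write $h=a^\top v$ with $a\in\mathbb R^n$. Let $Z$ be the lower shift matrix, so that $Zv+e_1=v/z$. Set
$$A=Z+e_1a^\top,\qquad B=e_1,\qquad R=\tfrac12.$$
For every gain $L$, the matrix $A+BL$ is a companion matrix, and
$$\det\big(I-z(A+BL)\big)=1-h-Lv.\tag{11}$$
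Since $|h|<1$ on the closed disk, $\rho(A)<1$.

On the circle, put $\Phi=1-q|h|^2-\frac12|1-h|^2$. By (8) and Fejér–Riesz, $\Phi-2\Lambda|h|^2-n\nu=|g^\top v|^2$ for some $\nu>0$ and $g\in\mathbb R^n$. Define $Q=2\Lambda aa^\top+gg^\top+\nu I$. Then
$$Q>2\Lambda aa^\top,\qquad v^*Qv=\Phi\quad(|z|=1).$$

**Step 3: the solution at rate $q$.** As $Z$ is nilpotent, the equation
$$P=Q+(q+\tfrac12)aa^\top+Z^\top PZ$$
has a solution $P>0$. On the circle, $v^*Pv=(Zv+e_1)^*P(Zv+e_1)$, so
$$P_{11}+2\operatorname{Re}(e_1^\top PZv)=\Phi+(q+\tfrac12)|h|^2=\tfrac12+\operatorname{Re}h.$$
Comparing Fourier coefficients gives $P_{11}=\frac12$ and $e_1^\top PZ=\frac12a^\top$. Hence
$$S=1,\qquad B^\top PA=a^\top,\qquad A^\top PA=Z^\top PZ+\tfrac32aa^\top.$$
Therefore $P$ solves (2) at rate $q$.

**Step 4: instability of $K_0$.** We have $Av+B(1-h)=v/z$. Completing the square in (2) at $s=0$ gives the classical return-difference identity
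$$S_0|1-h-K_0v|^2=\Phi+\tfrac12|1-h|^2=e^{-2\eta}|f|^2\qquad(|z|=1).$$
Since $\rho(A+BK_0)<1$, equation (11) shows that $1-h-K_0v$ has no zero in the closed disk. Its quotient by $f$ is thus zero-free there, has constant modulus on the circle, and equals one at the origin. By the maximum principle, the quotient is identically one.

So $K_0v=1-h-f$, and (11) gives
$$\det\big(I-z(A+(1-q)BK_0)\big)=q(1-h)+(1-q)f.$$
By (10), $\rho(A+(1-q)BK_0)>1$. Hence $\mathbb Ex_t=(A+(1-q)BK_0)^tx_0$ is unbounded for some $x_0$.

**Step 5: making $\delta_0$ large.** Substitute $x=T\tilde x$ with $T=\operatorname{diag}(1,\tau,\dots,\tau)$ and $\tau>0$. This replaces $(A,Q,P)$ by $(T^{-1}AT,TQT,TPT)$. It leaves $B$, the constant $c_1=1/S_0\le2$ and the instability unchanged. In the new coordinates, $\delta_0>\Lambda$ is equivalent to
$$\Lambda c_1A^\top PT^2PA<Q.$$
As $\tau\to0$, the left side tends to $\Lambda c_1aa^\top\le2\Lambda aa^\top<Q$. This proves (a).

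**Step 6: adding an unstable mode.** Take the problem of (a) with $\Lambda=1$. At the same rate $q$, consider a scalar problem with $A'=\alpha$, $B'=1$ and weights $Q',R'$. For $\alpha=1$, equation (2) gives $Q'=(1-q)P'^2/(R'+P')$. Hence
$$\delta_0'=(1-q)\frac{R'+P_0'}{R'+P'}\longrightarrow1-q>q\qquad\text{as }Q'/R'\to0.$$
Fix weights with $\delta_0'>q$. By continuity, choose $\alpha>1$ so that this inequality persists and $q\alpha^2<1$. Scale both weights so that $S_0'=S_0$, which does not change $\delta_0'$.

The direct sum of the two problems has the same constant $c_1$ as each block, so its threshold (4) is $\min\{\delta_0,\delta_0'\}>q$. Its critical rate is $\alpha^{-2}>q$. Its CE gain is block diagonal and fails on the first block. This proves (b). ∎

**Remark 2.** Theorem 5 refutes [1, Corollary 1], according to which every estimate is stabilizing when $q<\delta_0$. It also refutes [1, Theorem 6], according to which $N>\log(2/\beta)/(2\delta_0^2)$ samples suffice with probability $1-\beta$. In part (a) with $\Lambda=2$ and $\beta=0.1$, that bound allows $N=1$. A single sample gives $\hat q=0$ with probability greater than $1/2$.

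**Remark 3.** In Theorem 5(a), the destabilizing error is below $1/2$, while $\delta_2>(\Lambda^{-1/2}+\sqrt2)^{-2}$, which tends to $1/2$ as $\Lambda\to\infty$. So Theorem 2 becomes false if $\delta_2$ is multiplied by any constant greater than one. We do not claim that the factor $1/4$ for unstable plants is optimal.

## VII. Conclusion

The general threshold of [1] guarantees neither its Lyapunov test nor mean-square stability. One completion of squares gives a corrected threshold for each property. It also recovers the scalar bound, the invertible-input bound and the performance formula of [1] unchanged. For open-loop unstable plants, the largest constant $c$ such that $q-\hat q<c\,\delta_0$ always ensures stability lies in $[1/4,1)$. We leave its value open.

## References

[1] Z. Zhang, L. Xu, Y. Mo, and X. Wang, "Learning control for LQR with unknown packet loss rate using finite channel samples," arXiv:2501.02899, 2025.

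[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[3] O. C. Imer, S. Yüksel, and T. Başar, "Optimal control of LTI systems over unreliable communication links," *Automatica*, vol. 42, no. 9, 2006.

[4] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proc. IEEE*, vol. 95, no. 1, 2007.

[5] K. Gatsis and G. J. Pappas, "Statistical learning for analysis of networked control systems over unknown channels," *Automatica*, vol. 125, 2021.

[6] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," in *Proc. NeurIPS*, 2019.

[7] P. Coppens and P. Patrinos, "Sample complexity of data-driven stochastic LQR with multiplicative uncertainty," arXiv:2005.12167, 2020.

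[8] Z. Du, Y. Sattar, D. A. Tarzanagh, L. Balzano, S. Oymak, and N. Ozay, "Certainty equivalent quadratic control for Markov jump systems," arXiv:2105.12358, 2021.

[9] G. A. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Autom. Control*, vol. 16, no. 4, 1971.

[10] U. Shaked, "Guaranteed stability margins for the discrete-time linear quadratic optimal regulator," *IEEE Trans. Autom. Control*, vol. 31, no. 2, 1986.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[12] H. Boche and V. Pohl, "Spectral factorization for polynomial spectral densities—impact of dimension," *IEEE Trans. Inf. Theory*, vol. 53, no. 11, pp. 4236–4241, 2007.
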